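# REDUCTION OF ERROR BOUNDS IN THE FINITE-DIMENSIONAL CENTRAL LIMIT THEOREM TO COIN TOSSING

Claude

*Autonomous unpublished manuscript*

Let $S$ be a sum of independent, not necessarily identically distributed, centered random vectors in $\mathbb R^d$, with identity covariance and Lyapunov fraction $L_s\le cn^{-(s-2)/2}$, $s\ge3$. No smoothness is assumed. We prove that, after a polynomially small Gaussian perturbation of $S$, the error of its Edgeworth expansion is a bounded signed mixture of affine images of the corresponding error for $n$ tosses of $d$ fair coins, up to $\mathscr O(n^{-(s-2)/2})$ in total variation. Hence, up to this remainder, affine substitutions and constants depending on $d$, $s$ and the degree, coin tossing is the worst case for every polynomial in $S$. This covers $U$-statistics of finite rank and of any order.

The proof rests on a factorization theorem. At any fixed polynomial resolution, a sum of $N$ independent vectors with polynomially bounded second moments has, up to a negligible error, a simple random walk of length $cN$ as a convolution factor, with a signed cofactor of norm at most $2$. We apply the results to quadratic forms, smooth convex bodies and the Littlewood–Offord problem.

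*AMS subject classifications.* Primary 60F05; secondary 62E20, 60G50, 11P21.

*Key words and phrases.* Edgeworth expansions, $U$-statistics, simple random walk, almost periods, lattice point problem, concentration.

## 1. Introduction

Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^d$, and let $F$ be the law of $S=X_1+\dots+X_N$. Fix an integer $s\ge3$ and assume that
$$\mathbf EX_i=0,\qquad \operatorname{cov}S=\mathbb I,\qquad L_s=\sum_{i=1}^N\mathbf E|X_i|^s<\infty. \tag{1.1}$$
For a normalized i.i.d. sum, $L_s$ is a constant multiple of $N^{-(s-2)/2}$.

Let $\varkappa_j(\xi)$ be the $j$th cumulant of $\langle\xi,S\rangle$, and give it the weight $j-2$. The Edgeworth measure $\Psi$ of $S$ has Fourier transform
$$\hat\Psi(\xi)=e^{-\varkappa_2(\xi)/2}\Big[\exp\Big\{\sum_{j=3}^{s-1}i^j\varkappa_j(\xi)/j!\Big\}\Big]_{\le s-3}, \tag{1.2}$$
where the bracket keeps the monomials of total weight at most $s-3$. For Borel sets $B$, write
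$$\Delta(B)=\mathbf P\{S\in B\}-\Psi(B).$$

Without a condition such as Cramér's, the size of $\Delta(B)$ depends on the geometry of $B$ and on the arithmetic of the summands. We show that a single example accounts for the arithmetic. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent and uniform on $\{-1,1\}^d$, and put
$$\zeta_n=n^{-1/2}(\varepsilon_1+\dots+\varepsilon_n).$$
Let $\Delta_n^\circ(B)$ be $\Delta(B)$ for the sum $\zeta_n$. For $s\le4$ it is the error in the de Moivre–Laplace theorem.

Throughout, $G$ is a standard normal vector independent of everything else, $\|\nu\|$ is the total variation norm, and $\mathscr M(C)$ is the set of $d\times d$ matrices with $|\mathbb V|\le C$ and $|\mathbb V^{-1}|\le C$.

**THEOREM 1.1.** *Let $A\ge s$. There are positive constants $c,C$, depending only on $d,s,A$, with the following property. Assume (1.1), and let $n\in\mathbb N$ satisfy*
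$$L_s\le c\,n^{-(s-2)/2}. \tag{1.3}$$
*Then there exist $\mathbb V\in\mathscr M(C)$ and a signed measure $\nu$ with $\|\nu\|\le2$ and $\int e^{|y|}|\nu|(dy)\le C$ such that, for all Borel sets $B$,*
$$\Big|\mathbf P\{S+n^{-A}G\in B\}-\Psi(B)-\int\Delta_n^\circ\big(\mathbb V^{-1}(B-y)\big)\,\nu(dy)\Big|\le C\,n^{-(s-2)/2}. \tag{1.4}$$

In the i.i.d. case one can take $n$ proportional to $N$. For polynomial statistics and for convex sets, the perturbation $n^{-A}G$ can be removed.

**THEOREM 1.2.** *Let $k\in\mathbb N$. There are positive $c,C$, depending only on $d,s,k$, such that (1.1) and (1.3) imply the following bounds, in which*
$$\Delta_n^*(B)=\sup_{\mathbb V\in\mathscr M(C),\ y\in\mathbb R^d}e^{-|y|/2}\,\big|\Delta_n^\circ\big(\mathbb V^{-1}(B-y)\big)\big|.$$

(i) *For every real polynomial $g$ of degree at most $k$,*
$$\sup_x|\Delta\{g\le x\}|\le C\sup_x\Delta_n^*\{g\le x\}+C\,n^{-(s-2)/2}.$$

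(ii) *For every convex Borel set $B$ containing a ball of radius $n^{-s}$ whose center $z$ satisfies $|z|\le n^s$,*
$$|\Delta(B)|\le C\Delta_n^*(B)+C\,n^{-(s-2)/2}.$$

Only constant factors are lost here. Indeed, fix $g$, $p\ge0$ and $0<\alpha\le(s-2)/2$, and consider the assertion that, for every $C$,
$$\sup_x\big|\Delta\{z:g(\mathbb Vz+y)\le x\}\big|=\mathscr O\big((1+|y|)^pL_s^{2\alpha/(s-2)}\big)$$
uniformly in $\mathbb V\in\mathscr M(C)$, $y\in\mathbb R^d$ and $L_s\le1$. Taking the largest $n$ in (1.3), we see that *this assertion holds for all sums (1.1) if and only if it holds for the sums $\zeta_n$.*

Part (i) applies to $U$-statistics of finite rank. Bentkus and Götze (1999) studied
$$T=N^{-1}\sum_{i<j}\phi(Y_i,Y_j)+N^{-1/2}\sum_i\phi_1(Y_i).$$
If $\phi(x,y)=\sum_{l\le m}q_le_l(x)e_l(y)$, then $T$ is a quadratic polynomial in the sums of $e_l(Y_i)$, $\phi_1(Y_i)$ and $\phi(Y_i,Y_i)$. If these variables have moments of order $s$, standardization gives $T=g(S)$ with $d\le m+2$. By inclusion–exclusion, a $U$-statistic of any order whose kernel is a finite sum of products has a similar representation. The coefficients of $g$ depend on $N$, but the constants in Theorem 1.2 do not depend on the coefficients.

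Both theorems come from a structural result which does not require (1.1). Products of measures are convolutions, $\delta_v$ is the unit mass at $v$, and $\Gamma_t$ is the law of $tG$. Put
$$W_v=\tfrac12(\delta_{v/2}+\delta_{-v/2}),\qquad V=X_J-\overline X_J,$$
where $(\overline X_i)$ is an independent copy of $(X_i)$ and $J$ is an independent uniform index in $\{1,\dots,N\}$.

**THEOREM 1.3.** *Let $A\ge1$, $0<\eta<1$ and $q\in\mathbb N$. There are $c>0$ and $N_0$, depending only on $d,A,\eta,q$, with the following property. Let $N\ge N_0$, and let $X_1,\dots,X_N$ be independent with $\mathbf E|X_i|^2\le N^A$. Then there is a Borel set $\mathscr V$ with $\mathbf P\{V\in\mathscr V\}\ge1-\eta$ such that, for any $v_1,\dots,v_q\in\mathscr V$ and any natural number $n\le cN$,*
$$\big\|F\,\Gamma_{N^{-A}}-\nu\,W_{v_1}^n\cdots W_{v_q}^n\big\|\le2^{-N^{1/5}} \tag{1.5}$$
*for some signed measure $\nu$ with $\|\nu\|\le2$.*

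The summands need not have atoms or be related to one another. Nevertheless each step $v_j$ is repeated a number of times proportional to $N$.

**EXAMPLE 1.4.** Let $d=1$, $\eta<1/2$, and let $X_i=\pm a_i$ with equal probabilities, where $a_i\in[1,2]$. Then $\mathscr V$ contains some $v=\pm2a_i$. Whenever $\|\nu\|\le2$, we have $\|(\delta_v-\delta_0)\nu W_v^n\|=\mathscr O(n^{-1/2})$.

If the $a_i$ are rationally independent, then $\|(\delta_v-\delta_0)F\|=1$. So the Gaussian factor in (1.5) cannot be dropped. If all $a_i=1$, then $\|(\delta_v-\delta_0)F\Gamma_{N^{-A}}\|$ is of order $N^{-1/2}$. So the range $n\le cN$ is of optimal order.

We give three applications. In the first two, $s=4$ and (1.1) is assumed. The first extends the optimal i.i.d. bound of Götze and Zaitsev (2014) to arbitrary independent summands.

**COROLLARY 1.5.** *Let $d\ge5$, and let $\mathbb Q$ be an invertible symmetric matrix of any signature. For all $a\in\mathbb R^d$,*
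$$\sup_x\big|\Delta\{z:\langle\mathbb Q(z-a),z-a\rangle\le x\}\big|\le C(\mathbb Q)(1+|a|)^3L_4.$$

The second turns lattice point estimates into probabilistic ones. Call a compact convex body *regular* if the origin is an interior point and its boundary is $C^\infty$ with positive Gaussian curvature.

**COROLLARY 1.6.** *Let $d\ge2$ and $d-2\le\theta\le d-1$, and let $K$ be regular. Assume that each regular affine image $K'$ of $K$ satisfies*
$$\operatorname{card}(rK'\cap\mathbb Z^d)-\operatorname{vol}(rK')=\mathscr O(r^\theta),\qquad r\to\infty, \tag{1.6}$$
*with a constant that may depend on $K'$. Then, for $a\in\mathbb R^d$ and $L_4\le1/2$,*
$$\sup_{t>0}|\Delta(a+tK)|\le C(K,\theta,a)\,L_4^{(d-\theta)/2}\log(1/L_4).$$

For all regular bodies, (1.6) holds with any $\theta>131/208$ if $d=2$ [Huxley (2003)]. It holds with $\theta=231/158$ if $d=3$ and with $\theta=61/26$ if $d=4$ [Guo (2012)]. For i.i.d. summands with a fourth moment we therefore get the rate $N^{-\alpha}$ for every $\alpha$ smaller than
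$$285/416\quad(d=2),\qquad243/316\quad(d=3),\qquad43/52\quad(d=4).$$
The classical exponents are $2/3$, $3/4$ and $4/5$.

The third application is a concentration bound. A set is in *convex position* if none of its points is a convex combination of the others.

**COROLLARY 1.7.** *Suppose that $a_1,\dots,a_N\in\mathbb R^d$ include $m\ge1$ disjoint bases, and that $\Sigma\subset\mathbb R^d$ is in convex position. For independent symmetric signs $\epsilon_i$,*
$$\mathbf P\{\epsilon_1a_1+\dots+\epsilon_Na_N\in\Sigma\}\le C(d)\,m^{-d/(d+1)}.$$

This order is optimal. Grebennikov and Kwan (2025, Theorem 1.7) proved the bound with an additional power of $\log m$.

Esseen (1945) obtained the rate $N^{-d/(d+1)}$ for centered balls, and Matthes (1975) extended it to smooth convex bodies with positive curvature. For quadratic forms, the rate $N^{-1}$ is due to Bentkus and Götze (1997) for $d\ge9$ and to Götze and Zaitsev (2014) for $d\ge5$. Bentkus and Götze (1999) proved it for degenerate $U$-statistics with sufficiently many nonzero eigenvalues. Recent bounds for balls and ellipsoids include Naumov, Samsonov, Spokoiny and Ulyanov (2026) and Zhilova (2026).

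For lattice distributions, Yarnold (1972) expressed the error through a lattice point remainder. Bentkus and Götze (1999) used this relation to deduce lattice point estimates from probabilistic ones. They also pointed out that the exact rate in rank two would settle the circle problem. Our theorems supply a passage in the opposite direction, from one lattice distribution to all distributions. We do not determine the error for coin tossing itself. Since our constants depend on $d$, kernels of infinite rank are not covered.

The closest earlier result of this kind known to us is that of Grebennikov and Kwan (2025). They transfer upper bounds on lattice point counts to upper bounds on probabilities for Rademacher sums, with logarithmic losses, by iterating the inverse theorem of Nguyen and Vu (2011). Such one-sided comparisons do not retain the cancellation in $\Delta(B)$.

Extracting a Bernoulli part from integer-valued summands is classical [Mineka (1973), McDonald (1979)]. For general laws, the decomposition of Aizenman, Germinet, Klein and Warzel (2009) produces coins whose steps vary from one summand to the next.

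Our proof begins with the entropy method for almost periods of random walks; see Erschler and Karlsson (2010) and Benjamini, Duminil-Copin, Kozma and Yadin (2015), and compare Croot and Sisask (2010). That method loses a logarithm here. We remove the loss by combining Bessel's inequality with approximate integer relations among the differences $X_i-\overline X_i$. The resulting estimates allow us to divide by a binomial law.

Section 2 fixes notation and states a weighted form of Theorem 1.3. Section 3 proves Corollary 1.7, the simplest use of the factorization.

Section 4 derives Theorems 1.1 and 1.2 from the weighted theorem. That theorem is proved in Sections 5 and 6, independently of Sections 3 and 4.

Section 7 treats quadratic forms and convex bodies.

## 2. Notation and a weighted factorization theorem

We write $a\ll b$ or $a=\mathscr O(b)$ if $|a|\le Cb$, where $C$ depends only on the fixed parameters of the statement being proved. Subscripts show any further dependence. For measures, $\mathscr O(b)$ refers to the total variation norm.

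Let $F_i$ be the law of $X_i$. For $I\subset[1,N]=\{1,\dots,N\}$, let $F_I$ be the law of $S_I=\sum_{i\in I}X_i$. Put
$$D_v=\delta_v-\delta_0,\qquad\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx),\qquad\|\mu\|_\lambda=\int e^{\lambda|x|}|\mu|(dx).$$
For $\lambda\ge0$ we have $\|\mu\|\le\|\mu\|_\lambda$ and $\|\mu\mu'\|_\lambda\le\|\mu\|_\lambda\|\mu'\|_\lambda$. If $\hat\mu$ ranges over a bounded subset of the Schwartz space, then $\|\partial^\alpha\mu\|\ll_\alpha1$ for every multi-index $\alpha$.

**THEOREM 2.1.** *In the setting of Theorem 1.3, let $0\le\lambda\le1$ and $b\ge1$ satisfy*
$$\lambda^2\sum_i\mathbf E|X_i|^2\le b,\qquad\mathbf Ee^{2\lambda|S_I|}\le b\quad\text{for all }I\subset[1,N]. \tag{2.1}$$
*Then the conclusion of Theorem 1.3 holds with the additional bound $\|\nu\|_\lambda\ll1$. All constants depend only on $d,A,\eta,q,b$.*

Theorem 1.3 is the case $\lambda=0$, $b=1$.

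## 3. Bounds for concentration on sets in convex position

Let $\rho$ be the largest atom of $\sum\epsilon_ia_i$. We follow the dichotomy of Grebennikov and Kwan (2025) and use the same three results as they do.

(a) If $\Sigma$ is in convex position, then $\mathbf P\{\sum\epsilon_ia_i\in\Sigma\}\ll_d\rho^{1/(d2^{d-1})}$ [Fox, Kwan and Spink (2023), Theorem 1.9(2)].

(b) If $\rho\ge N^{-C}$ and $\gamma>0$, then all but $\gamma N$ of the $a_i$ lie in a proper symmetric generalized arithmetic progression of rank $\ll_{C,\gamma}1$ and cardinality $\ll_{C,\gamma}1/\rho$ [Nguyen and Vu (2011)].

(c) A subset of $\mathbb Z^d$ in convex position has $\ll_dR^{d(d-1)/(d+1)}$ points in any cube of side $R\ge1$ [Andrews (1963)].

PROOF OF COROLLARY 1.7. Translation preserves convex position. By conditioning we may therefore assume that $N=dm$. We may also assume that $m$ is large and, by (a), that $\rho\ge N^{-d2^{d-1}}$.

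Apply (b) with $\gamma=1/(2d)$. It gives a homomorphism $\pi:\mathbb Z^D\to\mathbb R^d$, with $D\ll1$, and $m'\ge m/2$ of the bases, all of whose members have the form $a_i=\pi(u_i)$ with $|u_i|\le N^{\mathscr O(1)}$. Condition on the remaining signs, and translate $\Sigma$ accordingly.

Apply Theorem 1.3 in $\mathbb R^D$ to the $dm'$ vectors $\epsilon_iu_i$, with $q=d$, $\eta=1/(8d)$ and a sufficiently large $A=A(d)$. Given $J=i$, we have $V=2u_i$ with probability $1/4$. Hence $2u_i\notin\mathscr V$ for at most $4\eta dm'=m'/2$ indices. Some basis therefore has all its vectors $2u_i$ in $\mathscr V$. Take these as $v_1,\dots,v_d$, and put $W=\prod_j W_{v_j}^n$, with an admissible $n\gg m$.

Let $B=\pi^{-1}(\Sigma)+[-1/2,1/2)^D$. The Gaussian law in (1.5) gives the cube mass at least $1/2$. Thus
$$\mathbf P\Big\{\sum\epsilon_ia_i\in\Sigma\Big\}\le4\sup_yW(B-y)+\mathscr O(1/m).$$
The measure $W$ lives on $\mathbb Z^D$, and $\mathbb Z^D\cap(B-y)$ is an integer translate of $\pi^{-1}(\Sigma)$. Since the chosen $a_i$ form a basis,
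$$W(B-y)=\mathbf P\{\sqrt n\,\zeta_n\in\Sigma'\}$$
for some $\Sigma'\subset\mathbb Z^d$ in convex position.

Now $\mathbf P\{\sqrt n\,\zeta_n=x\}\ll n^{-d/2}e^{-c|x|^2/n}$. Summing over cubes of side $\sqrt n$ and using (c), we obtain
$$W(B-y)\ll n^{-d/2}n^{d(d-1)/(2d+2)}=n^{-d/(d+1)}.\qquad\square$$

For optimality, take $m$ copies of the standard basis, with $m$ even. Each point of $2\mathbb Z^d$ in the ball of radius $\sqrt m$ has probability $\gg m^{-d/2}$. The convex hull of these points has $\gg m^{d(d-1)/(2d+2)}$ vertices [Bárány and Larman (1998)].

## 4. Proofs of Theorems 1.1 and 1.2

Write $\Gamma=\Gamma_{n^{-A}}$. When $L_2\ll1$, Hölder's inequality gives
$$L_j\ll L_s^{(j-2)/(s-2)},\qquad2\le j\le s. \tag{4.1}$$

**LEMMA 4.1.** *There are positive $c_1,C_1,n_0$, depending only on $d$ and $A$, with the following property. Let the $X_i$ be independent and centered, with $\mathbb I/2\le\operatorname{cov}S\le\mathbb I$. Assume that $L_3\le c_1n^{-1/2}$ and $n\ge n_0$.*

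(i) *There are $\mathbb V\in\mathscr M(C_1)$ and $\nu$ with $\|\nu\|\le2$ such that the law $W$ of $\mathbb V\zeta_n$ satisfies $\|F\Gamma-\nu W\|\le2^{-n^{1/5}}$.*

(ii) *If this error bound is increased by $2\sum_i\mathbf P\{|X_i|>1\}$, then $\mathbb V$ and $\nu$ can be chosen so that also $\int e^{|y|}|\nu|(dy)\le C_1$.*

PROOF. Put $\sigma=4c_1n^{-1/2}$ and $\sigma_i^2=\mathbf E|X_i|^2$. Set aside the summands with $\sigma_i>\sigma$. The sum of their $\sigma_i^2$ is at most $L_3/\sigma\le1/4$, so the other summands have total covariance at least $\mathbb I/4$.

Group the other summands into blocks, each with $\sum\sigma_i^2\in[\sigma^2,3\sigma^2]$. Let $Y_1,\dots,Y_M$ be the block sums. Then $\sigma^{-2}/12\le M\le d\sigma^{-2}$. For $V=Y_J-\overline Y_J$ and unit vectors $u$, Rosenthal's inequality and the covariance bound give
$$\mathbf E|V|^3\ll_d\sigma^3+L_3/M\ll_d\sigma^3,\qquad\mathbf E\langle V,u\rangle^2\ge\sigma^2/(2d).$$
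By the Paley–Zygmund and Markov inequalities, there is $p=p(d)\in(0,1)$ such that
$$\mathbf P\{|\langle V,u\rangle|\ge p\sigma,\ |V|\le\sigma/p\}\ge3p\qquad\text{for all }|u|=1. \tag{4.2}$$

Apply Theorem 1.3 to $Y_1,\dots,Y_M$, with $q=d$ and $\eta=p$. Its constant $c$, which we take to be at most $1$, does not depend on $c_1$. Choose $c_1$ so small that $n\le cM$.

By (4.2) we can choose $v_1,\dots,v_d\in\mathscr V$ successively, each of length at most $\sigma/p$ and at distance at least $p\sigma$ from the span of its predecessors. Let $\mathbb V$ have columns $\sqrt n\,v_j/2$. Then $|\mathbb V|\ll1$, $|\det\mathbb V|\gg1$, and $\mathbb V\zeta_n$ has law $\prod_j W_{v_j}^n$.

Multiply the measure $\nu$ from (1.5) by the law of the summands set aside, and by the Gaussian law that completes $\Gamma_{M^{-A}}$ to $\Gamma$. This proves (i).

For (ii), keep the blocks but replace each $X_i$ by $X_i'=X_i\mathbf 1\{|X_i|\le1\}$. This changes $F$ by at most $2\sum\mathbf P\{|X_i|>1\}$ in norm. It changes $V$ with probability at most $2L_3\le p$, so (4.2) holds with $2p$ in place of $3p$.

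We have $\sum|\mathbf EX_i'|\le L_3\le1$ and $\sum\mathbf E|X_i'|^2\le d$. For $t\in\{-2,2\}^d$,
$$\mathbf Ee^{\langle t,X_i'\rangle}\le\exp\{C(d)(|\mathbf EX_i'|+\mathbf E|X_i'|^2)\}.$$
Since $e^{2|x|}\le\sum_te^{\langle t,x\rangle}$, every sum $S_I'$ of truncated summands satisfies $\mathbf Ee^{2|S_I'|}\ll_d1$. Thus the truncated blocks satisfy (2.1) with $\lambda=1$ and $b=b(d)$. Repeat the argument with Theorem 2.1, decreasing $c_1$ if necessary. $\square$

The next lemma is Lindeberg's replacement argument. Let $\Phi_i$ be the centered Gaussian law with the covariance of $X_i$, and put
$$M_i=F_1\cdots F_{i-1}\Phi_{i+1}\cdots\Phi_N.$$

**LEMMA 4.2.** *Let the $X_i$ be independent and centered, with $L_2\ll1$ and $L_s\le1$, and define $\Psi$ by (1.2). Let $\chi$ be a finite signed measure such that $\|\partial^\alpha(M_i\chi)\|\ll_\alpha1$ for all $i$ and $\alpha$. Then $\|(F-\Psi)\chi\|\ll L_s$.*

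PROOF. Let $\varkappa_{ij}(\xi)$ be the $j$th cumulant of $\langle\xi,X_i\rangle$. Introduce the formal differential operators
$$\mathscr K_i=\sum_{j=3}^{s-1}\varkappa_{ij}(-\partial)/j!,\qquad E_i=\exp\Big\{\sum_{l>i}\mathscr K_l\Big\},$$
and let $[\,\cdot\,]_w$ denote the part of weight $w$. The expressions $[E_i]_{\le s-3}F_1\cdots F_i\Phi_{i+1}\cdots\Phi_N$ equal $\Psi$ for $i=0$ and $F$ for $i=N$. Telescoping gives
$$(F-\Psi)\chi=\sum_{i=1}^N\sum_{w=0}^{s-3}[E_i]_w\,T_{i,s-w}\,M_i\chi,\qquad T_{ij}=F_i-[e^{\mathscr K_i}]_{\le j-3}\Phi_i. \tag{4.3}$$

A monomial of weight at least $j-2$ has degree at least $j$ in $\xi$. Hence $\hat T_{ij}$ vanishes to order $j$ at the origin.

Put $\beta=(\mathbf E|X_i|^j)^{1/j}\le1$, and apply $T_{ij}$ to a derivative of $M_i\chi$. Expand the convolutions with $F_i$ and $\Phi_i$ by Taylor's formula through order $j-1$. The remainders are $\mathscr O(\beta^j)$. What is left is a differential operator of bounded order with no terms of order below $j$, whose coefficients of order $l$ are $\mathscr O(\beta^l)$. Therefore
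$$\|T_{ij}\partial^\alpha(M_i\chi)\|\ll_\alpha\mathbf E|X_i|^j.$$

By (4.1), the coefficients of $[E_i]_w$ are $\mathscr O(L_s^{w/(s-2)})$. So (4.3) has norm $\ll\sum_wL_s^{w/(s-2)}L_{s-w}\ll L_s$. $\square$

PROOF OF THEOREM 1.1. Put $\epsilon=n^{-(s-2)/2}$. By (4.1), $\|\Psi\|\ll1$. For bounded $n$ we can therefore take $\nu=0$, so assume that $n$ is large.

If $c$ in (1.3) is small, then by (4.1) Lemma 4.1 applies to $F$. It also applies to each $M_i$, which has covariance $\mathbb I-\operatorname{cov}X_i\ge\mathbb I/2$ and third Lyapunov fraction $\ll L_3$.

Fix an even $\vartheta\in C_0^\infty$, supported in the unit ball and equal to $1$ for $|\xi|\le1/2$. Define $\chi$ by $\hat\chi(\xi)=\vartheta(C_1\xi/\sqrt n)$. Then $\|\chi\|\ll1$.

First let $W$ be the law of $\mathbb V\zeta_n$, for any $\mathbb V\in\mathscr M(C_1)$. With $t=\mathbb V^{T}\xi$ we have $\hat W(\xi)=\prod_j\cos^n(t_j/\sqrt n)$, and $|t|\le\sqrt n$ on the support of $\hat\chi$. There $\hat W=e^{-f(t)}$, where $f(t)\ge|t|^2/4$, $|\nabla f(t)|\ll|t|$, and each higher derivative of $f$ is bounded.

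Thus $\hat W\hat\chi$ lies in a bounded subset of the Schwartz space. The same holds when one summand of $\mathbb V\zeta_n$ is omitted and some of the others are replaced by Gaussian vectors with the same covariance. Let $\Psi_W$ be the Edgeworth measure of $W$. Using Lemma 4.2, we get
$$\|\partial^\alpha(W\chi)\|\ll_\alpha1,\qquad\|(W-\Psi_W)\chi\|\ll\epsilon. \tag{4.4}$$

Next apply Lemma 4.1(i) to $M_i$. Together with (4.4), it gives
$$\|\partial^\alpha(M_i\Gamma\chi)\|\ll_\alpha1+2^{-n^{1/5}}n^{|\alpha|/2}\ll_\alpha1.$$
Lemma 4.2 now yields $\|(F-\Psi)\Gamma\chi\|\ll\epsilon$.

Every Schwartz seminorm of $\hat\Psi(1-\hat\Gamma\hat\chi)$ and of $\hat\Psi_W(1-\hat\chi)$ is $\mathscr O(n^{-s})$. Consequently
$$F\Gamma\chi=\Psi+\mathscr O(\epsilon),\qquad W\chi=\Psi_W+\mathscr O(\epsilon).$$

Finally take $\mathbb V$ and $\nu$ from Lemma 4.1(ii), applied to $F$. Since $\sum\mathbf P\{|X_i|>1\}\le L_s$,
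$$F\Gamma-\Psi=F\Gamma(\delta_0-\chi)+\mathscr O(\epsilon)=\nu W(\delta_0-\chi)+\mathscr O(\epsilon)=\nu(W-\Psi_W)+\mathscr O(\epsilon).$$
This is (1.4), because $(W-\Psi_W)(B)=\Delta_n^\circ(\mathbb V^{-1}B)$. $\square$

PROOF OF THEOREM 1.2. We may assume that $n\ge2$. Use Theorem 1.1 with $A=4ks$, and put $Z=n^{-A}G$. Outside an event of probability $\mathscr O(n^{-2s})$ we have $|S|,|G|\le n^s$.

(i) The case of constant $g$ is trivial. Otherwise normalize so that $g(0)=0$ and the largest coefficient has modulus $1$. Outside the exceptional event,
$$|g(S+Z)-g(S)|\le\gamma,\qquad\text{where }\gamma\ll n^{-3ks}.$$
Hence, up to $\mathscr O(n^{-2s})$, the probability $\mathbf P\{g(S)\le x\}$ lies between the two numbers $\mathbf P\{g(S+Z)\le x\pm\gamma\}$.

Since $\operatorname{var}g(G)\gg1$, the inequality of Carbery and Wright (2001) gives $\mathbf P\{|g(G)-x|\le\gamma\}\ll\gamma^{1/k}$. The density of $\Psi$ with respect to the law of $G$ is a polynomial of bounded degree with bounded coefficients. By Cauchy–Schwarz,
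$$|\Psi|\{|g-x|\le\gamma\}\ll\gamma^{1/(2k)}\ll n^{-s}.$$
It remains to apply (1.4) to the sets $\{g\le x\pm\gamma\}$.

(ii) Put $t=n^{-2s}$ and $B^\pm=z+(1\pm t)(B-z)$. By convexity, $B^-+u\subset B$ and $B+u\subset B^+$ whenever $|u|\le n^{-3s}$. Thus, up to $\mathscr O(n^{-2s})$, $\mathbf P\{S\in B\}$ lies between the numbers $\mathbf P\{S+Z\in B^\pm\}$. A change of variables gives
$$|\Psi(B^\pm)-\Psi(B)|\ll t(1+|z|)\ll n^{-s}.$$

Moreover $B^\pm-y=(1\pm t)(B-y')$, where $y'=z+(y-z)/(1\pm t)$ and $|y'|\le2|y|+1$. After enlarging $C$, we get $|\Delta_n^\circ(\mathbb V^{-1}(B^\pm-y))|\ll e^{|y|}\Delta_n^*(B)$. Now apply (1.4) to $B^\pm$. $\square$

## 5. Almost periods of sums of independent vectors

In this section and the next we assume the hypotheses of Theorem 2.1 and take $N$ large. Put
$$\tau=N^{-A-1},\qquad\kappa=\Gamma_\tau,\qquad m_0=\lceil N^{3/4}\rceil.$$
Note that $\|F_I\|_\lambda\le b$ and $\|\kappa\|_\lambda\ll1$. The result of this section is the following.

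**PROPOSITION 5.1.** *There are a constant $C_2$ and a Borel set $\mathscr V\subset\{v:\lambda|v|\le1\}$, with $\mathbf P\{V\in\mathscr V\}\ge1-\eta$, such that the following holds. For each $v\in\mathscr V$ and each $m\in[3m_0,N]$, a uniformly random set $I\subset[1,N]$ of size $m$ satisfies*
$$\|D_vF_I\kappa^2\|_\lambda\le C_2m^{-1/2} \tag{5.1}$$
*with probability at least $1-1/(2q)$.*

We first prove a cruder bound, which will control second differences.

**LEMMA 5.2.** *For every nonempty $I\subset[1,N]$,*
$$\frac1{|I|}\sum_{i\in I}\mathbf E\big\|(\delta_{X_i}-F_i)F_{I\setminus\{i\}}\kappa\big\|_\lambda\ll\Big(\frac{\log N}{|I|}\Big)^{1/2}.$$

PROOF. Let $Y=S_I+\tau G$, and write $\mathscr I$ for mutual information. Independence, the chain rule and the maximality of Gaussian entropy give
$$\sum_{i\in I}\mathscr I(X_i;Y)\le\mathscr I\big((X_i)_{i\in I};Y\big)\le\frac d2\log(1+N^{A+1}\tau^{-2})\ll\log N.$$

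Let $p$ and $p_{i,x}$ be the densities of $F_I\kappa$ and $\delta_xF_{I\setminus\{i\}}\kappa$. Put $h_i^2(x)=\int(\sqrt{p_{i,x}}-\sqrt p)^2$. Relative entropy dominates this quantity, so $\mathbf Eh_i^2(X_i)\le\mathscr I(X_i;Y)$. By Cauchy–Schwarz and (2.1),
$$\int e^{\lambda|y|}|p_{i,x}-p|\,dy\le h_i(x)\Big(2\int e^{2\lambda|y|}(p_{i,x}+p)\,dy\Big)^{1/2}\ll h_i(x)e^{\lambda|x|}.$$
Set $x=X_i$, take expectations and average over $i$. A second use of Cauchy–Schwarz, with $\mathbf Ee^{2\lambda|X_i|}\le b$, completes the proof. $\square$

The next lemma is Dirichlet's pigeonhole principle.

**LEMMA 5.3.** *Fix an integer $r>6(2A+3)d$. For any $w_1,\dots,w_r\in\mathbb R^d$ of length at most $N^A$, there are integers $k_l$, not all zero, such that $|k_l|\le N^{1/6}$ and $|\sum k_lw_l|\le\tau/N$.*

PROOF. There are at least $N^{r/6}$ integer tuples with $0\le k_l\le N^{1/6}$. Their sums $\sum k_lw_l$ lie in a ball of radius $N^{A+1}$. This ball splits into $\mathscr O(N^{(2A+3)d})$ cells of diameter at most $\tau/N$. Two sums share a cell, and we take their difference. $\square$

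PROOF OF PROPOSITION 5.1. Fix an integer $h\ge8qr/\eta$. A *frame* in a set $\Omega\subset[1,N]$ consists of $h$ distinct indices $J_1,\dots,J_h$ and two disjoint sets $I_1,I_2$ of $m_0$ further indices each, chosen uniformly at random in $\Omega$, together with the values $X_{J_l},\overline X_{J_l}$. Put $V_l=X_{J_l}-\overline X_{J_l}$.

We say that the frame *represents* $v\in\mathbb R^d$ if the following three conditions hold.

(R1) Each $w\in\{v,V_1,\dots,V_h\}$ satisfies $\lambda|w|\le N^{-1/4}$ and $\|D_wF_{I_t}\kappa\|_\lambda\le N^{-1/3}$ for $t=1,2$.

(R2) For each $j\in\{J_1,\dots,J_h\}$ we have $\|(\delta_{\overline X_j}-F_j)F_{I_2}\kappa\|_\lambda\le N^{-1/3}$.

(R3) There are integers $1\le k_0\le N^{1/6}$ and $|k_l|\le k_0$ such that $|k_0v+\sum_{l=1}^hk_lV_l|\le\tau/N$.

Let $\mathscr V$ be the set of those $v$ which a frame in $[1,N]$ represents with probability at least $1-1/(4q)$. This is a Borel set, it does not depend on $m$, and $\lambda|v|\le1$ on it.

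*Step 1. The set $\mathscr V$ is large.* Let $V_0$ be a copy of $V$ independent of the frame. Its index belongs to the frame with probability $\mathscr O(N^{-1/4})$. Conditionally on the contrary, we have a frame with $h+1$ distinguished indices, and $V_0,\dots,V_h$ are exchangeable.

In that frame, Markov's inequality shows that with probability $1-o(1)$ all $|V_l|$ are at most $N^A$, and all $\lambda|X_{J_l}|$ and $\lambda|\overline X_{J_l}|$ are at most $N^{-1/4}/2$.

The index $J_l$ is uniform in $I_t\cup\{J_l\}$, given that set. By Lemma 5.2,
$$\mathbf E\big\|(\delta_{X_{J_l}}-F_{J_l})F_{I_t}\kappa\big\|_\lambda\ll N^{-3/8}(\log N)^{1/2}=o(N^{-1/3}),$$
and the same holds with $\overline X_{J_l}$. Since
$$D_{x-y}=\delta_{-y}\big((\delta_x-F_j)-(\delta_y-F_j)\big),$$
conditions (R1) and (R2) hold for $v=V_0$ with probability $1-o(1)$.

Call $l\in\{0,\dots,h\}$ *free* if no relation of type (R3) expresses $V_l$ through the other $h$ vectors. If all $|V_l|\le N^A$, then fewer than $r$ indices are free. Otherwise Lemma 5.3 would give a relation among $r$ free vectors, and the one with the coefficient of largest modulus would not be free. By exchangeability, the index $0$ is free with probability at most $r/(h+1)+o(1)$.

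Thus the frame fails to represent $V_0$ with probability at most $\eta/(4q)$. Markov's inequality gives $\mathbf P\{V\notin\mathscr V\}\le\eta$.

*Step 2. Approximate additivity.* Fix $v\in\mathscr V$ and $m\in[3m_0,N]$. A frame in a uniformly random set $I$ of size $m$ has the same law as a frame in $[1,N]$. So, with probability at least $1-1/(2q)$, the set $I$ is such that a frame in $I$ represents $v$ with probability at least $1/2$. Fix such an $I$. We prove (5.1) for it.

Let $f$ be measurable with $|f(x)|\le e^{\lambda|x|}$, and put
$$\ell(w)=\int f\,d(D_wF_I\kappa^2).$$
It suffices to show that $|\ell(v)|\ll m^{-1/2}$.

Consider a frame in $I$ that represents $v$. Write the vector $w=k_0v+\sum k_lV_l$ from (R3) as $w_1+\dots+w_p$, where each $w_i$ is $v$ or some $\pm V_l$, and $p\le(h+1)k_0$. By (R1), the partial sums $u_i=w_1+\dots+w_i$ satisfy $\lambda|u_i|\le1$. The identities
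$$D_{u_i}=\sum_{j\le i}\delta_{u_{j-1}}D_{w_j},\qquad D_{-x}=-\delta_{-x}D_x$$
and (R1) then give
$$\|D_{u_i}F_{I_1}\kappa\|_\lambda\ll k_0N^{-1/3},\qquad\|D_{\pm w_i}F_{I_t}\kappa\|_\lambda\ll N^{-1/3}.$$

We also have
$$D_w=\sum_iD_{w_i}+\sum_iD_{u_{i-1}}D_{w_i},\qquad D_{-x}=-D_x-D_{-x}D_x.$$
The measure $F_I\kappa^2$ is the product of $F_{I_1}\kappa$, $F_{I_2}\kappa$ and a measure of bounded weighted norm. In each product of two differences, let one difference act on each of the first two factors. This gives
$$\ell(w)=k_0\ell(v)+\sum_lk_l\ell(V_l)+\mathscr O(k_0^2N^{-2/3}).$$

On the other hand, $|\ell(w)|\ll\|D_w\kappa\|_\lambda\ll|w|/\tau\le1/N$. Divide by $k_0$ and use $|k_l|\le k_0\le N^{1/6}$. We obtain
$$|\ell(v)|\le\sum_{l=1}^h|\ell(V_l)|+\mathscr O(N^{-1/2}). \tag{5.2}$$

*Step 3. Orthogonality.* For $j\in I$, put $g_j(x)=\int f\,d(\delta_xF_{I\setminus\{j\}}\kappa^2)$. Then $g_j(X_j)$ is the conditional expectation of $f(S_I+\sqrt2\,\tau G)$ given $X_j$. By independence, Bessel's inequality and (2.1),
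$$\sum_{j\in I}\operatorname{var}g_j(X_j)\le\mathbf Ef^2(S_I+\sqrt2\,\tau G)\ll1. \tag{5.3}$$

If the frame represents $v$ and $j=J_l$, then (R1) and (R2) give
$$g_j(X_j)-g_j(\overline X_j)-\ell(V_l)=\int f\,d\big(D_{V_l}(\delta_{\overline X_j}-F_j)F_{I\setminus\{j\}}\kappa^2\big)=\mathscr O(N^{-2/3}).$$
Hence, by (5.2), with probability at least $1/2$,
$$|\ell(v)|\le\sum_{l=1}^h\big|g_{J_l}(X_{J_l})-g_{J_l}(\overline X_{J_l})\big|+\mathscr O(N^{-1/2}).$$
The left side is not random. Each $J_l$ is uniform in $I$, so (5.3) bounds the expectation of the sum by $\mathscr O(m^{-1/2})$. Therefore $|\ell(v)|\ll m^{-1/2}$. $\square$

## 6. Division by a binomial law

PROOF OF THEOREM 2.1. Take $\mathscr V$ from Proposition 5.1, and let $v_1,\dots,v_q\in\mathscr V$. Put $\mu=F\Gamma_{N^{-A}}$ and $k_*=\lceil N^{1/5}\rceil$.

Fix $1\le k\le k_*$. Choose at random $4k$ disjoint subsets of $[1,N]$ of size $m=\lfloor N/(4k)\rfloor\ge3m_0$. Each of them satisfies (5.1) for all of $v_1,\dots,v_q$ with probability at least $1/2$. So for some choice at least $2k$ of them do.

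The law $\Gamma_{N^{-A}}$ is the product of $\kappa^{4k}$ and another Gaussian law. Assigning one difference to each of the $2k$ sets, we get
$$\|D_{w_1}\cdots D_{w_{2k}}\mu\|_\lambda\ll(8C_2^2k/N)^k\qquad\text{for all }w_i\in\{v_1,\dots,v_q\}. \tag{6.1}$$

Put $P=W_{v_1}^2\cdots W_{v_q}^2$ and $U=\delta_0-P$. Since $W_v^2=\delta_0+\frac14\delta_{-v}D_v^2$,
$$U=-\tfrac14\sum_{j=1}^q\delta_{-v_j}D_{v_j}^2\,W_{v_1}^2\cdots W_{v_{j-1}}^2.$$
As $\lambda|v_j|\le1$, (6.1) implies that, for some constant $C_3$,
$$\|U^k\mu\|_\lambda\le(C_3k/N)^k,\qquad1\le k\le k_*.$$

Let $l=\lceil n/2\rceil$. If $n\le cN$ with $c$ small, it follows that
$$\binom{l+k-1}{k}\|U^k\mu\|_\lambda\le\Big(\frac{eC_3(l+k)}N\Big)^k\le2^{-k},\qquad1\le k\le k_*. \tag{6.2}$$

In a sequence of Bernoulli trials with failure probability $u$, either the $l$th success precedes the $k_*$th failure or it follows it. This gives the classical polynomial identity
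$$(1-u)^l\sum_{k<k_*}\binom{l+k-1}ku^k+u^{k_*}\sum_{j<l}\binom{k_*+j-1}j(1-u)^j=1.$$
Substitute $U$ for $u$, multiply by $\mu$, and define
$$\nu_0=\sum_{k<k_*}\binom{l+k-1}kU^k\mu.$$

By (6.2), $\|\nu_0-\mu\|_\lambda\le1$. Hence $\|\nu_0\|\le2$ and $\|\nu_0\|_\lambda\ll1$. Since $P$ is a probability measure,
$$\|\mu-\nu_0P^l\|\le\sum_{j<l}\binom{k_*+j-1}j\|U^{k_*}\mu\|=\binom{l+k_*-1}{k_*}\|U^{k_*}\mu\|\le2^{-k_*}.$$
Take $\nu=\nu_0$ if $n$ is even, and $\nu=\nu_0W_{v_1}\cdots W_{v_q}$ if $n$ is odd. $\square$

## 7. Applications to quadratic forms and convex bodies

Here $s=4$, so the Edgeworth measure of $\zeta_n$ is the standard normal law, with density $\varphi$. Since $\|\Psi\|\ll1+L_4^{1/2}$, both corollaries are trivial unless $L_4$ is small. Let $n$ be the largest even integer satisfying (1.3). Then $n$ is large and of order $1/L_4$.

PROOF OF COROLLARY 1.5. We use Corollary 2.3 of Götze and Zaitsev (2014) in the following case. Let $Y,Y_1,Y_2,\dots$ be symmetric i.i.d. vectors in $\mathbb R^d$, $d\ge5$, with invertible covariance $\mathbb C$ of trace $\sigma^2$. Let $\mathbb Q_0$ be symmetric with $\mathbb Q_0^2=\mathbb I$, and write $\mathbb Q_0[x]=\langle\mathbb Q_0x,x\rangle$. Then the Kolmogorov distance between $\mathbb Q_0[n^{-1/2}\sum_{i\le n} Y_i-z]$ and $\mathbb Q_0[\mathbb C^{1/2}G-z]$ is
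$$\ll_d\sigma^d(\det\mathbb C)^{-1/2}(1+|z/\sigma|^3)\,\mathbf E|\mathbb C^{-1/2}Y|^4/n.$$

Write $\mathbb Q=\mathbb Q_1\mathbb Q_0\mathbb Q_1$ with $\mathbb Q_1=(\mathbb Q^2)^{1/4}$. Take $Y=\mathbb Q_1\mathbb V\varepsilon_1$ and $z=\mathbb Q_1(a-y)$. For the sets in the corollary this gives $\Delta_n^*\ll(1+|a|)^3/n$. Theorem 1.2(i) completes the proof. $\square$

For Corollary 1.6 we first make (1.6) uniform and then insert weights. Assume its hypotheses. Let $\Lambda$ be counting measure on $\mathbb Z^d$ minus Lebesgue measure, and fix a compact set $\mathscr C$ of invertible matrices.

**LEMMA 7.1.** *We have $|\Lambda(y+r\mathbb AK)|\ll r^\theta$, uniformly in $r\ge1$, $y\in\mathbb R^d$ and $\mathbb A\in\mathscr C$.*

PROOF. For invertible $\mathbb A$ and interior points $z$ of $K$, put
$$f(\mathbb A,z)=\sup_{r>1}r^{-\theta}\,|\Lambda(r\mathbb A(K-z))|.$$
This is finite by (1.6). By right continuity in $r$, the supremum may be restricted to radii for which the boundary contains no lattice point. For such a radius the lattice point count is locally constant in $(\mathbb A,z)$. Thus $f$ is lower semicontinuous.

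By Baire's theorem, $f$ is bounded on a nonempty, relatively compact open set $\mathscr U\times\mathscr Z$. For large $r$ and all $\mathbb A\in\mathscr U$, the set $r\mathbb A\mathscr Z$ contains a unit cube. Periodicity therefore gives the assertion for $\mathbb A\in\mathscr U$, bounded $r$ being trivial.

Given $\mathbb A_0\in\mathscr C$, choose an invertible integer matrix $\mathbb B$ and $p\in\mathbb N$ with $p\mathbb B^{-1}\mathbb A_0\in\mathscr U$. For bounded Borel sets $B$,
$$\Lambda(B)=\sum_j\Lambda\big(\mathbb B^{-1}(B-j)\big),$$
where $j$ runs over representatives of $\mathbb Z^d/\mathbb B\mathbb Z^d$. This proves the assertion in a neighborhood of $\mathbb A_0$. Finitely many such neighborhoods cover $\mathscr C$. $\square$

**LEMMA 7.2.** *Uniformly in $r\ge2$, $y,\xi\in\mathbb R^d$ and $\mathbb A\in\mathscr C$,*
$$P_\xi(y,r):=\int_{y+r\mathbb AK}e^{i\langle\xi,x-y\rangle/r}\Lambda(dx)\ll(1+|\xi|)^{d+3}r^\theta\log r.$$

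PROOF. The trivial bound is $r^d$, so we may assume that $r$ is large and $|\xi|\le r$. Let $H$ be the support function of $\mathbb AK$, and put $H_\pm(k)=\pm H(\pm k)$. By Herz (1962), for $|k|\ge1$,
$$\int_{\mathbb AK}e^{i\langle k,x\rangle}dx=\sum_\pm a_\pm(k)e^{iH_\pm(k)}+\mathscr O(|k|^{-(d+3)/2}),$$
where the $a_\pm$ are smooth off the origin and homogeneous of degree $-(d+1)/2$. A linear change of variables shows that this is uniform in $\mathbb A\in\mathscr C$.

The function $P_\xi(\cdot,r)$ is periodic with mean zero. Its Fourier coefficient at $k\in2\pi\mathbb Z^d\setminus\{0\}$ is $r^d\int_{\mathbb AK}e^{i\langle rk+\xi,x\rangle}dx$. By Taylor's formula this equals
$$r^{(d-1)/2}\sum_\pm a_\pm(k)e^{irH_\pm(k)}e^{i\langle\xi,\nabla H_\pm(k)\rangle}+\mathscr O\big((1+|\xi|)^2r^{(d-3)/2}|k|^{-(d+3)/2}\big). \tag{7.1}$$

Convolve in $y$ with $r^d\psi(ry)$, where $\psi$ is a smooth even probability density on the unit ball. A shift of $y$ by at most $1/r$ changes the phase by at most $|\xi|/r^2$. It changes the domain only within a shell between radii $r\pm C/r$, whose $|\Lambda|$-measure is $\ll r^\theta+r^{d-2}$ by Lemma 7.1. So the convolution changes $P_\xi$ by $\mathscr O((1+|\xi|)r^\theta)$.

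We have $\sum_{k\ne0}|\hat\psi(k/r)|\,|k|^{-(d+1)/2}\ll r^{(d-1)/2}$. After the convolution, the error terms in (7.1) therefore sum to $\mathscr O((1+|\xi|)^2r^{d-2})$.

Put
$$u(y,t)=r^{(d-1)/2}\sum_{k\ne0}\sum_\pm\hat\psi(k/r)\,a_\pm(k)\,e^{i\langle k,y\rangle+i(r+t)H_\pm(k)}.$$
Always $|u|\ll r^{d-1}$. For $|t|\le r/2$, use (7.1) with $\xi=0$ and radius $r+t$, together with Lemma 7.1. This gives $|u|\ll r^\theta$. Since $\theta\ge d-2$,
$$|u(y,t)|\ll r^\theta(1+|t|)\qquad\text{for all }y,t. \tag{7.2}$$

The sum that remains to be bounded is obtained from $u(y,0)$ by multiplying the term with frequency $(k,\omega)=(k,H_\pm(k))$ by
$$M(k,\omega)=\exp\{i\langle\xi,\nabla H(k/\omega)\rangle\}.$$
This multiplier is homogeneous of degree zero. At all frequencies that occur, $|\omega|$ and $|k|$ are of the same order and $|k|\ge2\pi$. Choose $\beta\in C_0^\infty(\{k\ne0,\ \omega\ne0\})$ such that $\sum_{j\ge0}\beta(2^{-j}k,2^{-j}\omega)=1$ at these frequencies.

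The product $M\beta$ is the Fourier transform of a function $Q$ on $\mathbb R^{d+1}$. Integrating by parts $d+3$ times gives
$$\int(1+|t|)\,|Q(x,t)|\,dx\,dt\ll(1+|\xi|)^{d+3}.$$
The $j$th piece of our sum equals
$$\int u(y+2^{-j}x,2^{-j}t)\,Q(x,t)\,dx\,dt,$$
which is $\mathscr O((1+|\xi|)^{d+3}r^\theta)$ by (7.2). There are $\mathscr O(\log r)$ pieces with $2^j\le r^2$. The others contribute $\mathscr O(1)$ in total, because $\hat\psi$ decreases rapidly. $\square$

PROOF OF COROLLARY 1.6. Put $R=\sqrt n/2$. Since $n$ is even, $R\zeta_n\in\mathbb Z^d$, and Stirling's formula gives
$$\sum_{x\in\mathbb Z^d}\big|\mathbf P\{R\zeta_n=x\}-R^{-d}\varphi(x/R)\big|\ll1/n.$$
For $B=z+t\mathbb AK$ with $\mathbb A\in\mathscr C$, it follows that
$$\Delta_n^\circ(B)=R^{-d}\mathscr J(\varphi)+\mathscr O(1/n),\qquad\mathscr J(w)=\int_{RB}w(x/R)\,\Lambda(dx).$$

For a Schwartz function $w$, Fourier inversion and Lemma 7.2 with $r=Rt$ give
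$$|\mathscr J(w)|\ll(1+t)^{2d+3}R^\theta\log R\int(1+|\xi|)^{d+3}|\hat w(\xi)|\,d\xi. \tag{7.3}$$
For $Rt<2$ this bound is trivial.

If $t\le C(1+|z|)$, with $C$ a large constant, apply (7.3) to $w=\varphi$. Otherwise $B$ contains a ball of radius $ct$ about the origin. In that case put $w_1(x)=\varphi(x)\vartheta(x/(ct))$, with $\vartheta$ as in Section 4. The function $w_1$ is supported in $B$ and has bounded Schwartz seminorms, so Poisson summation gives $\mathscr J(w_1)=\mathscr O(1)$. Each seminorm of $\varphi-w_1$ is $\mathscr O(e^{-c't^2})$, and we apply (7.3) to this function. In both cases,
$$|\Delta_n^\circ(z+t\mathbb AK)|\ll(1+|z|)^{2d+3}n^{-(d-\theta)/2}\log n.$$

Taking $\mathbb A=\mathbb V^{-1}$ and $z=\mathbb V^{-1}(a-y)$, we obtain
$$\sup_{t>0}\Delta_n^*(a+tK)\ll n^{-(d-\theta)/2}\log n.$$
Theorem 1.2(ii) now proves the corollary for $t\ge n^{-3}$. For smaller $t$, use the inclusion $a+tK\subset a+n^{-3}K$ and the bound $|\Psi|(a+n^{-3}K)\ll n^{-3}$. $\square$
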